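\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{Estimating Fidelity to a Reference State with a Single Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2026) proved that $O(r^2/\eps^2)$ samples of an unknown quantum state suffice, and $\Omega(r/\eps^2)$ are needed, to estimate its fidelity to a known rank-$r$ state with additive error $\eps$.
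We give an elementary, self-contained proof of both bounds.
For the upper bound, we measure one explicit observable and report the outcome.
A variance calculation shows that the mean squared error on $n$ samples is at most $r^2/n$.
No tomography, random purification, or representation theory is involved, and the same calculation covers the case where the unknown state has low rank instead.
The lower bound comes down to counting the fixed points of a random permutation.
\end{abstract}

\tableofcontents

\section{Introduction}

How well a prepared quantum state $\rho$ agrees with a target $\sigma$ is commonly measured by the Uhlmann fidelity \cite{Uhl76,Joz94},
\[
\F(\rho,\sigma)=\tr\sqrt{\sqrt{\sigma}\rho\sqrt{\sigma}}.
\]
For states of low rank, it can be estimated with additive error $\eps$ from a number of samples that does not grow with the dimension.
Two settings have been studied.

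\begin{itemize}
\item When both states are unknown and one has rank $r$, the bound $\widetilde O(r^{5.5}/\eps^{12})$ of \cite{GP22} was lowered to $O(r^2\log^2(1/\eps)/\eps^4)$ in \cite{UNWT25}.
If both have rank at most $r$, then $O(r^2/\eps^2)$ samples suffice \cite{LT26}.

\item When $\sigma$ is known and has rank $r$, Wang \cite{Wan26a} proved the bounds $O(r^2/\eps^2)$ and $\Omega(r/\eps^2)$.
Lee and Jo \cite{LJ26} gave another estimator, which allows $r$ in the upper bound to be the smaller of the two ranks.
The lower bound has since been raised to $r^2/\eps^2$ up to logarithmic factors, by considerably longer arguments based on moment matching \cite{LJ26,Wan26b}.
\end{itemize}

\subsection{Main results}

This paper is about the second setting.

\begin{problem}[Fidelity to a known state]\label{prob:main}
The input is a classical description of a state $\sigma$, an accuracy $\eps$, and $n$ copies of an unknown state $\rho$.
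The output must lie within $\eps$ of $\F(\rho,\sigma)$ with probability at least $2/3$.
\end{problem}

Our contribution is a short proof, from first principles, of the main theorem of \cite{Wan26a}.

\begin{theorem}[Low-rank reference state, Theorems~\ref{thm:upper} and~\ref{thm:lower} restated]\label{thm:main}
For every $\sigma$ of rank $r$, in any dimension, Problem~\ref{prob:main} can be solved with $\lceil 3r^2/\eps^2\rceil$ samples.
Conversely, for every $r\ge1$ and $\eps\in(0,\frac1{10})$, there is a $\sigma$ of rank $r$ for which at least $r/(1000\eps^2)$ samples are needed.
\end{theorem}

\paragraph{Extensions.}
The error of our estimator is controlled by the rank of $\sqrt\sigma\rho\sqrt\sigma$.
The same proof therefore gives the following result of Lee and Jo \cite{LJ26}, which improves the bound $O(r^2/\eps^4)$ of \cite[Theorem~1.2]{Wan26a}.

\begin{theorem}[Low-rank unknown state, Theorem~\ref{thm:upper} restated]\label{thm:ext}
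If $\rho$ is promised to have rank at most $r$, then Problem~\ref{prob:main} can be solved with $\lceil 3r^2/\eps^2\rceil$ samples for every $\sigma$.
\end{theorem}

Table~\ref{tab:cmp} lists what the earlier proofs and ours rest on.

\begin{table}[!htp]
\centering
\caption{Proofs of the two halves of Theorem~\ref{thm:main}.}
\label{tab:cmp}
\begin{tabular}{llp{9.3cm}}
\toprule
Bound & Reference & Ingredients\\
\midrule
$O(r^2/\eps^2)$ & \cite{Wan26a} & Postselection; optimal tomography in Bures distance \cite{PSW25}\\
 & \cite{LJ26} & Postselection; random purification channel \cite{TWZ25}; covariant measurement on the symmetric subspace\\
 & Theorem~\ref{thm:upper} & Variance of an average of $n$ projectors\\
\midrule
$\Omega(r/\eps^2)$ & \cite{Wan26a} & Reduction from the quantum collision problem, whose hardness comes from Schur--Weyl duality \cite{CHW07} or from concentration on the unitary group \cite{OWa25}\\
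 & Theorem~\ref{thm:lower} & Cauchy--Schwarz; fixed points of a random permutation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Applications to certification and query complexity}

The two consequences drawn in \cite{Wan26a} follow as they do there.
Tolerant state certification, a variant of the task in \cite{BOW19}, asks whether $\F(\rho,\sigma)\ge1-\eps_1$ or $\F(\rho,\sigma)\le1-\eps_2$.
An estimate of accuracy $(\eps_2-\eps_1)/3$ decides this with $O(r^2/(\eps_2-\eps_1)^2)$ samples.
Next, sample-to-query lifting (see \cite{CWZ25}) says that a testing problem which needs $S$ samples of a state needs $\Omega(\sqrt S)$ queries to a circuit preparing its purification.
Hence fidelity estimation needs $\Omega(\sqrt r/\eps)$ queries.

\subsection{Techniques}

\subsubsection{Take the square root before measuring}

The estimators of \cite{Wan26a,LJ26} first measure the samples to obtain a classical matrix, and then evaluate a function of that matrix.
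The difficulty lies in the measurement.
The shortest route we know builds the random purification channel as in \cite{GML25} and then applies a covariant pure-state measurement \cite{PSTW25,LJ26}.

We reverse the order.
There is a block matrix $K$, whose blocks are operators on the $n$ samples, such that the expectations of the blocks form the matrix $A=(\sqrt\sigma\rho\sqrt\sigma)^{\mathsf T}$.
Since $\F(\rho,\sigma)=\tr\sqrt A$, we add up the diagonal blocks of $\sqrt K$ and measure the resulting observable.

This works because $K$ is an average of $n$ projectors, one for each sample.
Along an eigenvector of $A$ with eigenvalue $a$, it has mean $a$ and variance $a(1-a)/n$, exactly as the frequency of heads in $n$ coin tosses does.
Its square root is then within about $1/\sqrt n$ of $\sqrt a$, however small $a$ is.
There are at most $r$ nonzero eigenvalues, so the total error is at most $r/\sqrt n$.
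The algorithm need not know the eigenvectors of $A$, because a partial trace is the same in every basis.

For maximally mixed $\sigma$, the operator $K$ is, up to normalization, the one that defines the pretty good measurement in the port-based teleportation of Ishizaka and Hiroshima \cite{IH08}.
Beigi and K\"onig \cite{BK11} analyzed that measurement through $\tr(K^2)$.
The scalar estimate for the square root of a frequency is standard, and both \cite{Wan26a} and \cite{LJ26} apply it to their postselection probability.
We are not aware of an earlier use of our observable for fidelity estimation.

\subsubsection{Intuition for lower bounds}

We keep the two spectra used in \cite{Wan26a}.
One state is uniform on a subspace and the other on half of it \cite{CHW07}, and both are diluted by an orthogonal pure state of weight $1-\Theta(\eps^2)$ \cite{OW21}.
We compare them by the $\chi^2$ method of Ingster and Suslina, which O'Donnell and Wadhwa \cite{OWa25} adapted to quantum states.

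We make two changes.
First, the half-dimensional subspace is given by a random perfect matching of basis vectors, in place of a Haar-random unitary.
(Such states have the form of coset states of order-two subgroups, familiar from the hidden subgroup problem.)
Two random matchings share one edge on average, and an exact count replaces concentration of measure.
Second, we compute with the diluted states directly, so no reduction or derandomization is needed.

\subsection{Discussion}

Our argument concerns sample complexity only.
It does not recover the nearly quadratic lower bounds of \cite{LJ26,Wan26b}, or the bounds of \cite{LJ26} in terms of the spectrum of $\sigma$.
It suggests two questions.
\begin{itemize}
\item How many gates are needed to measure our observable, given a circuit that prepares a purification of $\sigma$?
\item Is there an equally simple observable when $\sigma$ is also available only through samples?
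\end{itemize}

\section{Preliminaries}

\paragraph{Notations.}
All spaces are finite-dimensional, and $X^{\mathsf T}$ is the transpose of $X$ in the computational basis.
The Hilbert--Schmidt norm is $\|X\|_2=\sqrt{\tr(XX^\dag)}$.
It does not increase when $X$ is multiplied, on either side, by a matrix of operator norm at most $1$.

\paragraph{Measurements.}
Measuring a Hermitian operator $H$ in a state $\omega$ returns a random eigenvalue $Y$ of $H$, with $\E[g(Y)]=\tr(g(H)\omega)$ for every real function $g$.
In particular,
\begin{equation}\label{eq:born}
\sqrt{\E[g(Y)^2]}=\|g(H)R\|_2\qquad\text{whenever }\omega=RR^\dag.
\end{equation}
An algorithm using $n$ samples is an arbitrary measurement of $\rho^{\otimes n}$ with a real outcome.
The probability that its outcome lies in a given interval is $\tr(M\rho^{\otimes n})$, where $0\le M\le I$ does not depend on $\rho$.

\section{Upper Bounds}

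Both upper bounds are contained in the following statement.

\begin{theorem}\label{thm:upper}
Let $\rho$ and $\sigma$ be states on $\mathbb C^d$, and let $q=\min\{\rank\rho,\rank\sigma\}$.
For every $n\ge1$, the output $\widehat\F$ of Algorithm~\ref{alg:main} satisfies
\[
\E\Bigl[\bigl(\widehat\F-\F(\rho,\sigma)\bigr)^2\Bigr]\le\frac{q^2}{n}.
\]
Consequently, if $n\ge q^2/(\delta\eps^2)$, then $|\widehat\F-\F(\rho,\sigma)|\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

The samples occupy registers $1,\dots,n$.
Register $0$ is one more copy of $\mathbb C^d$, which serves only to define the observable, and $\tr_0$ is the partial trace over it.

\begin{algorithm}[H]
\caption{Estimating $\F(\rho,\sigma)$ with a single observable}\label{alg:main}
\begin{algorithmic}[1]
\Require The state $\varrho=\rho^{\otimes n}$ and a description of $\sigma$.
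\Ensure A real number $\widehat\F$.
\State Let $\ket\varphi=\sum_{k=1}^d\ket k\otimes\sqrt\sigma\ket k$, which is a unit vector since $\tr\sigma=1$.
\State For $1\le i\le n$, let $P_i$ be the projector that acts as $\ketbra\varphi\varphi$ on registers $0$ and $i$, and as the identity elsewhere.
\State Define the positive semidefinite operators
\[
K=\frac1n\sum_{i=1}^nP_i,\qquad T=\tr_0\sqrt K.
\]
\State Measure $T$ in the state $\varrho$ and \textbf{return} the outcome $\widehat\F$.
\end{algorithmic}
\end{algorithm}

Let $A=(\sqrt\sigma\rho\sqrt\sigma)^{\mathsf T}$, with orthonormal eigenvectors $\ket{v_1},\dots,\ket{v_d}$ and eigenvalues $a_1,\dots,a_d\ge0$.
Transposition preserves eigenvalues, so at most $q$ of the $a_j$ are nonzero, and
\begin{equation}\label{eq:fid}
\F(\rho,\sigma)=\sum_{j=1}^d\sqrt{a_j}.
\end{equation}

\paragraph{Two moments of $K$.}
For an operator $X=\sum_{k,l}\ketbra kl\otimes X_{kl}$ on registers $0,\dots,n$, let $\langle X\rangle$ be the $d\times d$ matrix with entries $\tr(X_{kl}\varrho)$.
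The $(k,l)$ block of $P_i$ is $\sqrt\sigma\ketbra kl\sqrt\sigma$ acting on register $i$, and its expectation is $\bra l\sqrt\sigma\rho\sqrt\sigma\ket k=A_{kl}$.
Thus $\langle P_i^2\rangle=\langle P_i\rangle=A$.
For $i\ne i'$, the blocks of $P_i$ and $P_{i'}$ act on different factors of the product state $\varrho$, so $\langle P_iP_{i'}\rangle_{kl}=\sum_hA_{kh}A_{hl}=(A^2)_{kl}$.
Averaging over $i$ and $i'$ gives
\begin{equation}\label{eq:moments}
\langle K\rangle=A,\qquad\langle K^2\rangle=A^2+\frac{A-A^2}{n}.
\end{equation}

\paragraph{One eigenvalue.}
For the analysis only, let $Y_j\ge0$ be the outcome of measuring $K$ in the state $\ketbra{v_j}{v_j}\otimes\varrho$.
The expectation of an operator $X$ in this state is $\bra{v_j}\,\langle X\rangle\,\ket{v_j}$.
By \eqref{eq:moments}, therefore, $\E[Y_j]=a_j$ and $\Var(Y_j)=a_j(1-a_j)/n$.
If $a_j=0$, then $Y_j=0$ almost surely.
If $a_j>0$, then $|\sqrt y-\sqrt{a_j}|\le|y-a_j|/\sqrt{a_j}$ for all $y\ge0$, and so
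\begin{equation}\label{eq:one}
\E\Bigl[\bigl(\sqrt{Y_j}-\sqrt{a_j}\bigr)^2\Bigr]\le\frac{\Var(Y_j)}{a_j}\le\frac1n.
\end{equation}

\paragraph{Summing over the eigenvalues.}
Let $V_j$ be the isometry $\ket{v_j}\otimes I$, so that $V_j\varrho V_j^\dag=\ketbra{v_j}{v_j}\otimes\varrho$.
Computing $\tr_0$ in the basis $\{\ket{v_j}\}$ and using \eqref{eq:fid}, we get
\[
T-\F(\rho,\sigma)I=\sum_{j=1}^dV_j^\dag\bigl(\sqrt K-\sqrt{a_j}\,I\bigr)V_j.
\]
It follows that
\begin{align*}
\sqrt{\E\Bigl[\bigl(\widehat\F-\F(\rho,\sigma)\bigr)^2\Bigr]}
&=\bigl\|\bigl(T-\F(\rho,\sigma)I\bigr)\sqrt\varrho\,\bigr\|_2\\
&\le\sum_{j=1}^d\bigl\|\bigl(\sqrt K-\sqrt{a_j}\,I\bigr)V_j\sqrt\varrho\,\bigr\|_2
=\sum_{j=1}^d\sqrt{\E\Bigl[\bigl(\sqrt{Y_j}-\sqrt{a_j}\bigr)^2\Bigr]}
\le\frac q{\sqrt n}.
\end{align*}
Both equalities are instances of \eqref{eq:born}.
The first inequality is the triangle inequality, after which we drop the factors $V_j^\dag$ of operator norm $1$.
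The last inequality holds because the terms with $a_j=0$ vanish and the others obey \eqref{eq:one}.
This proves the bound on the mean squared error, and Markov's inequality gives the bound on the failure probability.
\qed

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $\eps\in(0,\frac1{10})$, and let $\sigma=\frac1r\sum_{k=1}^r\ketbra kk$ on the space with basis $\ket0,\dots,\ket r$.
If an algorithm using $n$ samples estimates $\F(\rho,\sigma)$ within $\eps$ with probability at least $2/3$ for every $\rho$, then $n\ge r/(1000\eps^2)$.
\end{theorem}

\begin{proof}
Put $p=100\eps^2\in(0,1)$.
We first treat $r\ge2$, and set $m=\lfloor r/2\rfloor\ge r/3$.

\medskip\noindent
\textbf{The hard instances.}
For a permutation $\pi$ of $\{1,\dots,m\}$, let
\[
X_\pi=\sum_{k=1}^m\bigl(\ketbra{k}{m+\pi(k)}+\ketbra{m+\pi(k)}{k}\bigr)
\]
be the adjacency matrix of the corresponding perfect matching, and define
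\[
\tau=(1-p)\ketbra00+\frac p{2m}\sum_{k=1}^{2m}\ketbra kk,\qquad
\rho_\pi=\tau+\frac p{2m}X_\pi=\tau(I+X_\pi).
\]
On the span of $\ket1,\dots,\ket{2m}$, the matrix $X_\pi$ has eigenvalues $1$ and $-1$, each $m$ times.
So $\rho_\pi$ is a state, and its eigenvalues on this span are $p/m$ and $0$, each $m$ times.
Hence
\[
\F(\tau,\sigma)=\sqrt{\frac{2mp}r},\qquad\F(\rho_\pi,\sigma)=\sqrt{\frac{mp}r}.
\]
These values differ by at least $10\eps(\sqrt2-1)/\sqrt3>2\eps$.

\medskip\noindent
\textbf{An estimator forces a large second moment.}
Let $0\le M\le I$ represent the event that the estimate is below the midpoint of the two values.
Then $\tr(M\tau^{\otimes n})\le1/3$, while $\tr(M\rho_\pi^{\otimes n})\ge2/3$ for every $\pi$.
Take $\pi$ uniformly at random and let $L=\E_\pi[(I+X_\pi)^{\otimes n}]$.
This operator is Hermitian, and $\tau^{\otimes n}L=\E_\pi[\rho_\pi^{\otimes n}]$ has trace $1$.
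Since $2M-I$ has operator norm at most $1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac23\le\tr\bigl((2M-I)\,\tau^{\otimes n}(L-I)\bigr)
&\le\bigl\|(2M-I)\sqrt{\tau^{\otimes n}}\bigr\|_2\,\bigl\|\sqrt{\tau^{\otimes n}}(L-I)\bigr\|_2\\
&\le\sqrt{\tr\bigl(\tau^{\otimes n}(L-I)^2\bigr)}=\sqrt{\tr(\tau^{\otimes n}L^2)-1}.
\end{align*}
That is,
\begin{equation}\label{eq:large}
\tr(\tau^{\otimes n}L^2)\ge\frac{13}9.
\end{equation}

\medskip\noindent
\textbf{Counting fixed points.}
Let $\pi'$ be an independent copy of $\pi$, and let $f$ be the number of $k$ with $\pi(k)=\pi'(k)$.
We have $\tr(\tau X_\pi)=\tr(\tau X_{\pi'})=0$ and $\tr(\tau X_\pi X_{\pi'})=\frac p{2m}\tr(X_\pi X_{\pi'})=pf/m$.
With $t=e^{np/m}\ge1$, this yields
\[
\tr(\tau^{\otimes n}L^2)
=\E\Bigl[\bigl(\tr(\tau(I+X_\pi)(I+X_{\pi'}))\bigr)^n\Bigr]
=\E\Bigl[\Bigl(1+\frac{pf}m\Bigr)^n\Bigr]\le\E[t^f].
\]
By the binomial theorem, $t^f$ is the sum of $(t-1)^{|S|}$ over all sets $S$ on which $\pi$ and $\pi'$ agree pointwise.
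They agree on a given set of size $s$ with probability $(m-s)!/m!$.
Therefore
\[
\E[t^f]=\sum_{s=0}^m\binom ms\frac{(m-s)!}{m!}(t-1)^s=\sum_{s=0}^m\frac{(t-1)^s}{s!}\le e^{t-1}.
\]
Comparing with \eqref{eq:large}, we find $np/m=\ln t\ge\ln(1+\ln\frac{13}9)>0.3$.
Thus $n>0.3\,m/p\ge r/(1000\eps^2)$.

\medskip\noindent
\textbf{The case $r=1$.}
The states $\ketbra00$ and $(1-p)\ketbra00+p\ketbra11$ have fidelities $0$ and $10\eps$ to $\sigma$.
So the probabilities that the estimate is below $5\eps$ differ by at least $1/3$ between them.
But the $n$th tensor power of the second state is a mixture in which $(\ketbra00)^{\otimes n}$ has weight $(1-p)^n\ge1-np$, so these probabilities differ by at most $np$.
Hence $n\ge1/(3p)=1/(300\eps^2)$.
\end{proof}

\end{document}
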